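# THRESHOLDS FOR FINITE MMSE IN LOW-RANK MATRIX RECONSTRUCTION WITH HEAVY-TAILED FACTORIZED PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard prior for low-rank matrix reconstruction multiplies two Gaussian factors whose $r$ column precisions are Gamma distributed with shape $a$. For $a\le 2$ the matrix has infinite variance. We ask how many noisy linear measurements then make the minimum mean square error (MMSE) finite. For a $p\times q$ matrix with $r<\min(p,q)$, a generic sensing operator and noise of finite variance, we find the exact number. It is $k(p+q-k)+1$ with $k=\min(r,\lfloor 2/a\rfloor)$, except that it increases by one, up to $pq$, when $a\le 1/r$. We also treat the other moments of the error. For matrix completion we take $1<a\le2$, $r\ge2$ and a noise precision of shape at least $a$. With known precisions, the MMSE is finite exactly when the sampling graph is connected. With unknown precisions, connectivity is a sufficient condition if and only if $a>(1+\sqrt{17})/4$.

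***Index Terms*—** Low-rank matrix reconstruction, matrix completion, Bayesian estimation, heavy-tailed priors.

## 1. INTRODUCTION

Consider the reconstruction of a matrix $\mathbf X\in\mathbb R^{p\times q}$ from $m\ge1$ measurements

$$\mathbf y=\mathcal A(\mathbf X)+\mathbf n=\mathbf A\,\mathrm{vec}(\mathbf X)+\mathbf n,\tag{1}$$

where $\mathbf A\in\mathbb R^{m\times pq}$ is known and $\mathbf n\sim\mathcal N(\mathbf 0,\beta^{-1}\mathbf I_m)$. Many Bayesian methods write

$$\mathbf X=\mathbf L\mathbf R^\top,\qquad \mathbf L\in\mathbb R^{p\times r},\quad \mathbf R\in\mathbb R^{q\times r},\quad 1\le r<\min(p,q),\tag{2}$$

and give the columns of the factors Gamma distributed precisions with shape $a$ [1, 2].

Sundin, Chatterjee and Jansson [1] derived Bayesian Cramér-Rao bounds for this model. Their fully Bayesian bound, BCRB-III, is stated for $a>2$. Their simulations, however, show that low numerical rank comes from small $a$. For $a\le2$ the prior variance is infinite, so a more basic question arises: does any estimator have a finite mean square error?

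We answer this question for almost every $\mathbf A$. The required number of measurements is governed by the rank $\min(r,\lfloor2/a\rfloor)$, although $\mathbf X$ has rank $r$ with probability one. We then show that matrix completion behaves differently. There, knowing the precisions can turn an infinite MMSE into a finite one.

The closest earlier results concern identifiability and stability. More than $r(p+q-r)$ generic measurements give almost sure noiseless recovery [3, 4], but this yields no moment bound in noise. An operator that is injective on matrices of rank at most $k$ admits an instance optimal decoder [5]. For $p=q\ge 2k$, generic injectivity is guaranteed by $4k(p-k)$ measurements [3, 6]. For $k\ll p$, this route to a finite MMSE uses about twice the number found here. Heavy-tailed priors have also been studied through their compressibility in large dimension [7] and through Cramér-Rao bounds for sparse vectors [8]. We know of no earlier exact criterion for finite risk in the model (1)–(2).

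### 1.1. Notations

Expectation is written $\mathcal E$, the Euclidean and Frobenius norms $\|\cdot\|$, and the singular values $\sigma_1\ge\sigma_2\ge\cdots$. We set $x_+=\max(x,0)$. The relation $\lesssim$ hides a constant factor, and $C$ denotes a constant.

Let $\mathcal V_k$ be the set of $p\times q$ matrices of rank at most $k$, and $\mathcal M_k$ the manifold of those of rank exactly $k$. Both have dimension

$$D_k=k(p+q-k).$$

For $1\le k\le r$ we have $D_k<pq$ and $D_k-D_{k-1}=p+q-2k+1\ge3$. "Almost every $\mathbf A$" refers to Lebesgue measure.

### 1.2. The factorized model

Let $\gamma_1,\dots,\gamma_r\sim\mathrm{Gamma}(a,b)$ and $\beta\sim\mathrm{Gamma}(c,d)$ be independent, with shapes $a$ and $c$. A fixed $\beta$ is also allowed, and we then put $c=\infty$. Given $\boldsymbol\gamma$, the columns $\mathbf l_i$ and $\mathbf r_i$ of the factors have independent $\mathcal N(0,\gamma_i^{-1})$ entries.

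For a fixed $\mathbf A$ and $s>0$, define

$$\mathrm{Risk}_s=\inf_{\hat{\mathbf X}}\ \mathcal E\|\hat{\mathbf X}(\mathbf y)-\mathbf X\|^s .$$

Let $\mathrm{Risk}^\circ_s\le \mathrm{Risk}_s$ be the same infimum when the estimator also knows $\boldsymbol\gamma$ and $\beta$. Both risks are averaged over the precisions. For $s=2$ we write $\mathrm{MMSE}$ and $\mathrm{MMSE}^\circ$.

Put $\omega=\beta^{-1/2}$, so that $\mathcal E\omega^s<\infty$ for $0<s<2c$. Let $\tau_1\ge\dots\ge\tau_r$ be the ordered values of $\gamma_i^{-1}$, and let $\tau_{r+1}=0$. Then

$$\mathbf X=\sum_{i=1}^r\tau_i\mathbf u_i\mathbf v_i^\top,$$

where the $\mathbf u_i$, the $\mathbf v_i$ and $\mathbf n/\omega$ together form a standard Gaussian vector $\mathbf g$ independent of the precisions. We write $W$ for any variable of the form $C(1+\|\mathbf g\|)^{C}$. For example, $\sigma_i(\mathbf X)\le W\tau_i$.

We need two properties of the prior.

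**Moments.** Let $\nu_k=\tau_{k+1}+\omega$. Suppose that $0\le w<a$ and $kw\le s<2c$, and that either $k=r$ or $s<(k+1)a$. Then

$$\mathcal E\Big[\nu_k^{\,s-kw}\prod_{i=1}^k(\tau_i+\nu_k)^w\Big]<\infty.\tag{3}$$

Indeed, up to a constant the variable is at most

$$\sum_{j=0}^k\big(\omega^{s-jw}+\tau_{k+1}^{s-jw}\big)\prod_{i\le j}\tau_i^w\ \lesssim\ (1+\omega)^s\prod_{i=1}^r(1+\gamma_i^{-1})^{w'},$$

where $w'=w$ if $k=r$ and $w'=\max\{w,s/(k+1)\}$ otherwise. The last product has independent factors, and they are integrable because $s<2c$ and $w'<a$.

**Mass at large scales.** Let $\mathbf X^{(k)}=\sum_{i\le k}\mathbf l_i\mathbf r_i^\top$. For $t\ge1$,

$$\Pr\big(\gamma_1^{-1},\dots,\gamma_k^{-1}\in[t,2t]\big)\gtrsim t^{-ka}.\tag{4}$$

Given any such $\boldsymbol\gamma$, and on any fixed compact subset of $\mathcal M_k$,

$$\text{law of }\mathbf X^{(k)}/t\ \gtrsim\ \text{volume measure}.\tag{5}$$

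To see (5), divide both factors of $\mathbf X^{(k)}$ by $\sqrt t$. Their entries then have variances in $[1,2]$, so their density dominates a multiple of the standard Gaussian density. Moreover, multiplication maps the pairs of full-rank factors submersively onto $\mathcal M_k$.

### 1.3. Standard tools

Our lower bounds use Le Cam's two-point method [9] in the following form.

**Proposition 1.** *Fix $\kappa>0$. Suppose that for every large $t$ there are events $E,E'$ on which $\mathbf X$ lies in two sets at distance at least $\kappa t$. Suppose also that $\Pr(E,\ \mathrm{data}\in\cdot)$ and $\Pr(E',\ \mathrm{data}\in\cdot)$ dominate a common measure of mass $\gtrsim t^{-\alpha}$. Then every estimator has an infinite $s$-th error moment for all $s\ge\alpha$.* ■

*Proof.* For each value of the data, the estimate is at distance at least $\kappa t/2$ from one of the two sets. Hence $\Pr(\|\hat{\mathbf X}-\mathbf X\|\ge\kappa t/2)\gtrsim t^{-\alpha}$. Integrate against $t^{s-1}dt$. □

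We also use two facts from real algebraic geometry.

- **(G1)** The part of $\mathcal V_j$ inside any ball of radius $\varrho$ can be covered by $C(\varrho/\epsilon)^{D_j}$ balls of radius $\epsilon\le\varrho$, where $C$ depends only on $p$ and $q$. See [10] or [11, Theorem 2.6].
- **(G2)** Suppose that each point of a semialgebraic set of dimension $N$ imposes $j$ independent linear equations on $\mathbf A$, depending semialgebraically on the point. For almost every $\mathbf A$, the points whose equations hold form a set of dimension at most $N-j$, which is empty if $N<j$. This is the fiber dimension formula [12] applied to the set of pairs of a point and a solution $\mathbf A$.

## 2. FINITE RISK FOR THE FACTORIZED MODEL

The main result identifies the moments of the error that can be made finite.

**Proposition 2** (Moments of the error)**.** *Let $0<a\le2$ and*

$$\alpha=\min_{1\le j\le r}\big\{ja+(m-D_j)_+\big\}.\tag{6}$$

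*The following holds for almost every $\mathbf A$ and all $0<s<2c$. If $\mathcal A$ is injective on $\mathcal V_r$, then $\mathrm{Risk}_s<\infty$. Otherwise,*

$$\mathrm{Risk}_s<\infty\iff \mathrm{Risk}^\circ_s<\infty\iff s<\alpha.$$

■

The two terms in (6) have a simple meaning. With probability of order $t^{-ja}$, there are $j$ components of size $t$. Each measurement beyond $D_j$ reduces the chance of confusing them with a distant matrix by a further factor $t$.

**Proposition 3** (Number of measurements)**.** *Let $0<a\le2$, $c>1$ and $k_a=\min(r,\lfloor2/a\rfloor)$. For almost every $\mathbf A$, each of $\mathrm{MMSE}$ and $\mathrm{MMSE}^\circ$ is finite if and only if*

$$m\ge m^*=\begin{cases}D_{k_a}+1,&a>1/r,\\ \min(D_r+2,\ pq),&a\le1/r.\end{cases}\tag{7}$$

*If $m<D_{k_a}$, both are infinite for every $\mathbf A$.* ■

We construct an estimator in Section 2.1, derive lower bounds in Section 2.2, and combine them in Section 2.3.

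### 2.1. An estimator without hyper-parameters

Fix $1\le k\le r$ with $\Delta=m-D_k\ge1$, and let $\rho(\mathbf Z)=\|\mathbf y-\mathcal A(\mathbf Z)\|$. Define

$$\hat{\mathbf X}\in\arg\min_{\mathbf Z\in\mathcal V_k}\ \rho(\mathbf Z)^{\Delta}\prod_{i=1}^k\big(\sigma_i(\mathbf Z)+\rho(\mathbf Z)\big)^2.\tag{8}$$

The product is a variant of the log-determinant penalty of [13], smoothed by the residual. The next bound is a form of instance optimality in probability [14]. Its proof refines the covering argument for generic projections [4, 15] by using one scale for each singular value.

**Proposition 4.** *Fix any $\mathbf X\in\mathbb R^{p\times q}$ and $\omega>0$, and put $\nu=\sigma_{k+1}(\mathbf X)+\omega$. Let $\mathbf A$ have independent $\mathcal N(0,1)$ entries, independent of $\mathbf n$. Then for all $t>0$,*

$$\Pr\big(\|\hat{\mathbf X}-\mathbf X\|>t\big)\le C F(t),\qquad F(t)=\Big(\frac{\nu}{t}\Big)^{\Delta}\prod_{i=1}^k\min\Big\{1,\frac{\sigma_i(\mathbf X)+\nu}{t}\Big\}^2,\tag{9}$$

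*where $C$ depends only on $p$, $q$ and $m$.* ■

*Proof.* By (G2), almost surely no unit-norm matrix of $\mathcal V_k$ lies in $\ker\mathcal A$. The objective in (8) is then coercive, so a minimizer exists. We select one semialgebraically, and hence measurably. Since $\dim\mathcal A(\mathcal V_k)<m$, the residual $\hat\rho=\rho(\hat{\mathbf X})$ is almost surely positive.

We have $F(t)\ge1$ for $t\le\nu$, and $F(2t)\le F(t)/2$. It therefore suffices to bound the probability of

$$t<\|\hat{\mathbf X}-\mathbf X\|\le2t\tag{10}$$

by $CF(t)$ for $t\ge\nu$.

*Step 1: small residuals.* The matrix $\tilde{\mathbf A}=[\mathbf A,\ \mathbf n/\omega]$ is standard Gaussian, and $\rho(\mathbf Z)=\|\tilde{\mathbf A}\boldsymbol\xi\|$ with $\boldsymbol\xi=(\mathrm{vec}(\mathbf X-\mathbf Z),\omega)$. Let $\Lambda=1+\|\tilde{\mathbf A}\|$. For a fixed $\mathbf Z$ with $\|\mathbf Z-\mathbf X\|>t$ and any $h>0$,

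$$\Pr\big(\rho(\mathbf Z)\le th,\ \Lambda\ge\ell\big)\lesssim h^m e^{-\ell}.\tag{11}$$

To prove this, put $\mathbf z=\tilde{\mathbf A}\boldsymbol\xi/\|\boldsymbol\xi\|$ and let $\mathbf B$ be the restriction of $\tilde{\mathbf A}$ to $\boldsymbol\xi^\perp$. These are independent standard Gaussians. The probability in (11) is at most $e^{1-\ell}\,\mathcal E[e^{\|\mathbf B\|}]\,\mathcal E[e^{\|\mathbf z\|}1\{\|\mathbf z\|\le h\}]$, and the last factor is $\lesssim h^m$.

*Step 2: optimality.* Assume (10) and $\ell\le\Lambda<\ell+1$ for an integer $\ell\ge1$. For $i\le k$, let $h_i$ be $\min\{1,(\sigma_i(\hat{\mathbf X})+\hat\rho)/t\}$ rounded up to an element of $\{1,\frac12,\frac14,\dots\}$.

The best rank-$k$ approximation of $\mathbf X$ has residual $\lesssim\ell\nu$. Comparing objectives gives

$$\hat\rho^{\Delta}\prod_{i\le k}(\sigma_i(\hat{\mathbf X})+\hat\rho)^2\lesssim\ell^{\Delta+2k}\nu^{\Delta}\prod_{i\le k}(\sigma_i(\mathbf X)+\nu)^2 .$$

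Write each factor in the two products as $x=\min(1,x/t)\max(t,x)$. By (10), $\sigma_i(\mathbf X)+\nu\le\sigma_i(\hat{\mathbf X})+3t$. Each maximum on the right is thus at most four times the corresponding one on the left. Cancelling them yields

$$(\hat\rho/t)^{\Delta}\le Q:=C\ell^{\Delta+2k}F(t)\prod_{i\le k}h_i^{-2}.$$

Set $h_0=1$ and $h_{k+1}=\min(h_k,Q^{1/\Delta})$. Then $h_{k+1}$ is determined by $(\ell,h_1,\dots,h_k)$, and $\min(1,\hat\rho/t)\le h_{k+1}$.

*Step 3: covering.* Fix the values $(\ell,h_1,\dots,h_k)$. When they occur, $\hat{\mathbf X}$ belongs to the deterministic set

$$\mathcal S=\{\mathbf Z\in\mathcal V_k:\ t<\|\mathbf Z-\mathbf X\|\le2t,\ \ \min(t,\sigma_i(\mathbf Z))\le th_i\text{ for }i\le k\}.$$

Start with one ball of radius $2t$. For $i=0,\dots,k$, pass from balls of radius $Cth_i$ to balls of radius $Cth_{i+1}$, allowing $C$ to grow. If $h_{i+1}=1$, there is nothing to do. Otherwise $\mathcal S$ lies within $\sqrt k\,th_{i+1}$ of $\mathcal V_i$, and (G1) replaces each ball by $\lesssim(h_i/h_{i+1})^{D_i}$ balls.

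After recentering, $\mathcal S$ is covered by balls of radius $Cth_{k+1}$ with centers in $\mathcal S$. Up to a constant, their number is at most

$$\prod_{i=1}^k\Big(\frac{h_i}{h_{i+1}}\Big)^{D_i}=h_{k+1}^{-D_k}\prod_{i\le k}h_i^{D_i-D_{i-1}}\le h_{k+1}^{-D_k}\prod_{i\le k}h_i^{3}.$$

*Step 4: summation.* If $h_{k+1}<1$, then $\hat\rho\le th_{k+1}$, so some center has residual $\lesssim\ell th_{k+1}$. By (11), the probability that (10) occurs with the fixed values is

$$\lesssim \ell^me^{-\ell}h_{k+1}^{\Delta}\prod_{i\le k}h_i^3\ \lesssim\ \ell^{m+\Delta+2k}e^{-\ell}F(t)\prod_{i\le k}h_i .$$

If $h_{k+1}=1$, all $h_i$ equal one, and the same bound follows from $\Pr(\Lambda\ge\ell)\lesssim e^{-\ell}$. Summing over $\ell$ and over the dyadic values $h_1,\dots,h_k$ gives $CF(t)$. □

### 2.2. Lower bounds

**Proposition 5.** *Let $1\le k\le r$.*

*(i) If $m<D_k$, then $\mathrm{Risk}_s^\circ=\infty$ for every $\mathbf A$ and all $s\ge ka$.*

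*(ii) Let $m\ge D_k$. For almost every $\mathbf A$ whose kernel contains a nonzero matrix of rank at most $2k$, we have $\mathrm{Risk}_s^\circ=\infty$ for all $s\ge ka+m-D_k$.*

*(iii) The kernel contains such a matrix whenever $m\le D_k+1$ and $m<pq$.* ■

*Proof.* Restrict attention to the event in (4), with $\|\mathbf X-\mathbf X^{(k)}\|\le1$ and with $\omega$ in a fixed compact subset of $(0,\infty)$ of positive probability. This event has probability $\gtrsim t^{-ka}$. Condition on $\boldsymbol\gamma$, $\beta$ and $\mathbf X-\mathbf X^{(k)}$. The measurements are then equivalent to $\mathcal A(\mathbf X^{(k)}/t)$ in noise of standard deviation $\epsilon=\omega/t$.

For a compact set $U\subset\mathcal M_k$, put

$$f_U(\mathbf z)=\int_U\phi_\epsilon(\mathbf z-\mathcal A(\mathbf Z))\,d\mathbf Z,$$

where $\phi_\epsilon$ is the $\mathcal N(\mathbf 0,\epsilon^2\mathbf I_m)$ density. By (5) and Proposition 1, parts (i) and (ii) follow once we find fixed disjoint compact sets $U,U'$ with

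$$\int\min(f_U,f_{U'})\gtrsim\epsilon^{(m-D_k)_+}\qquad(\epsilon\to0).\tag{12}$$

(i) Near a point where $\mathcal A|_{\mathcal M_k}$ has maximal rank, its rank is constant and smaller than $D_k$. In suitable local coordinates, $\mathcal A$ therefore does not depend on the last coordinate. Take two disjoint boxes that differ by a translation in this coordinate. Their Lebesgue measures have the same image under $\mathcal A$, which gives (12).

(ii) Let $\mathcal P$ be the manifold of pairs of distinct matrices in $\mathcal M_k$, and let $\Phi(\mathbf Z,\mathbf Z')=\mathcal A(\mathbf Z-\mathbf Z')$. The derivative of $\Phi$ with respect to $\mathbf A$ is onto. By parametric transversality, zero is a regular value of $\Phi:\mathcal P\to\mathbb R^m$ for almost every $\mathbf A$.

Splitting the singular value decomposition writes any nonzero matrix of rank at most $2k$ as a difference of two matrices in $\mathcal M_k$. Hence $\Phi^{-1}(\mathbf 0)$ is a nonempty manifold of dimension $2D_k-m$.

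We claim that it contains a pair at which $\mathcal A$ is injective on both tangent spaces $\mathcal T_{\mathbf Z}$ and $\mathcal T_{\mathbf Z'}$. Suppose that a unit-norm matrix $\mathbf V\in\mathcal T_{\mathbf Z}$ lies in $\ker\mathcal A$. There are two cases.

- Suppose $\mathbf V$ is not parallel to $\mathbf Z-\mathbf Z'$. Such triples form a set of dimension $3D_k-1$, and each imposes $2m$ independent equations on $\mathbf A$. By (G2), the resulting set has dimension at most $3D_k-1-2m<2D_k-m$.
- Suppose $\mathbf V$ is parallel to $\mathbf Z-\mathbf Z'$. Then $\mathbf Z'\in\mathcal T_{\mathbf Z}$, because $\mathbf Z\in\mathcal T_{\mathbf Z}$. A proper subspace contains no open subset of $\mathcal M_k$, since a nonzero linear form is a nonzero polynomial in the factors. These pairs thus form a set of dimension less than $2D_k$. By (G2), those in $\Phi^{-1}(\mathbf 0)$ form a set of dimension less than $2D_k-m$.

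The same holds with $\mathbf Z$ and $\mathbf Z'$ exchanged, which proves the claim.

Let $U,U'$ be small compact neighborhoods of the two matrices of such a pair. The composition of $\mathcal A$ with the orthogonal projection onto $\mathcal A(\mathcal T_{\mathbf Z})$ is a diffeomorphism near $\mathbf Z$. Integrating the Gaussian density along these $D_k$ directions gives $f_U\lesssim\epsilon^{D_k-m}$, and likewise for $f_{U'}$.

Since $\Phi$ is a submersion at the pair, the image under $\Phi$ of the volume on $U\times U'$ dominates a multiple of Lebesgue measure near zero. Consequently

$$\int f_Uf_{U'}=\int_{U\times U'}\phi_{\sqrt2\epsilon}\big(\Phi(\mathbf Z,\mathbf Z')\big)\,d\mathbf Z\,d\mathbf Z'\gtrsim1 .$$

Now (12) follows from $f_Uf_{U'}=\min(f_U,f_{U'})\max(f_U,f_{U'})$.

(iii) Assume $p\le q$. If $2k\ge p$, any nonzero element of the kernel will do. Otherwise, the matrices supported on $2k$ given rows form a space of dimension $2kq=D_k+k(q-p+k)$. This exceeds $m$ unless $k=1$, $p=q\ge3$ and $m=2p$.

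Consider this last case. For $p=3$, the determinant is an odd function on a kernel of dimension at least three, so it vanishes at a nonzero point.

For $p\ge4$, suppose that the claim fails. Then $\mathcal A$ maps $P\otimes\mathbb R^p$ isomorphically onto $\mathbb R^{2p}$ for every plane $P\subset\mathbb R^4\subseteq\mathbb R^p$. The sum of $p$ copies of the tautological bundle over the oriented planes of $\mathbb R^4$ is therefore trivial. This Grassmannian is the complex quadric surface, and the tautological bundle is $\mathcal O(-1)$. The first Pontryagin number of the sum is $p\,c_1^2=2p\ne0$ [16], a contradiction. □

### 2.3. Proofs of the main results

*Proof of Proposition 2.* If $\mathcal A$ is injective on $\mathcal V_r$, compactness gives $\|\mathcal A(\mathbf Z)\|\gtrsim\|\mathbf Z\|$ for all $\mathbf Z$ of rank at most $2r$. Least squares over $\mathcal V_r$ then has error $\lesssim\|\mathbf n\|$, which proves the first statement.

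For the second, let $k\in\{0,\dots,r\}$ be the largest index with $D_k<m$, and let $\alpha_j$ be the $j$-th term in (6). Since $D_j-D_{j-1}\ge3>a$, these terms decrease for $j\le k$ and increase for $j>k$. Thus $\alpha$ is the smaller of $\alpha_k=ka+\Delta$ and $\alpha_{k+1}=(k+1)a$, omitting an index outside $\{1,\dots,r\}$.

Let $s<\min(\alpha,2c)$. If $k=0$, the estimate $\hat{\mathbf X}=\mathbf 0$ has finite risk. Otherwise use (8), with $\mathbf A$ Gaussian. Since $\min(1,x)^2\le x^a$, we have

$$F(t)\le(M/t)^{\alpha_k},\qquad M^{\alpha_k}=\nu^{\Delta}\prod_{i\le k}(\sigma_i(\mathbf X)+\nu)^a .$$

By Proposition 4, the $s$-th error moment given $\mathbf X$ and $\omega$ is

$$\lesssim M^s\le W\nu_k^{\,s-kw}\prod_{i\le k}(\tau_i+\nu_k)^w,\qquad w=as/\alpha_k<a .$$

This is integrable by (3). By Fubini's theorem, the risk is finite for almost every $\mathbf A$. Taking rational $s$ gives a single exceptional null set.

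For the converse, we verify the kernel condition of Proposition 5 at a minimizing index.

- If $k<r$ and $\alpha=\alpha_{k+1}$, then $m\le D_{k+1}<pq$, so part (iii) applies.
- If $k<r$ and $\alpha=\alpha_k<\alpha_{k+1}$, then $\Delta<a\le2$. Hence $m=D_k+1<pq$, and (iii) applies again.
- If $k=r$, the kernel condition is the assumed failure of injectivity.

Part (i) or (ii) now gives $\mathrm{Risk}^\circ_s=\infty$ for $s\ge\alpha$. □

*Proof of Proposition 3.* The inequality $\alpha_j>2$ always holds if $ja>2$. It means $m\ge D_j+1$ if $1<ja\le2$, and $m\ge D_j+2$ if $ja\le1$. Since $D_j-D_{j-1}\ge3$, the strongest of these conditions is the one for $j=k_a$. Moreover $a\lfloor2/a\rfloor>1$, so $k_aa\le1$ holds exactly when $a\le1/r$.

If $m\ge m^*$, then either $\alpha>2$, or $m\ge pq$ and almost every $\mathcal A$ is injective. If $m<m^*$, then $\alpha\le2$, and $\mathcal A$ is not injective on $\mathcal V_r$ by Proposition 5(iii). Proposition 2 gives (7). The last statement is Proposition 5(i). □

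## 3. MATRIX COMPLETION

Sampling operators form a null set, so (7) need not apply to them. Let $G$ be the bipartite graph whose vertices are the rows and columns of $\mathbf X$ and whose edges are the observed entries. Each such entry is observed once, with value $y_e$. Put

$$a^*=\frac{1+\sqrt{17}}4\approx1.281,$$

the positive root of $2a^2-a-2$.

**Proposition 6.** *Let $1<a\le2$, $r\ge2$ and $c\ge a$.*

*(i) $\mathrm{MMSE}^\circ<\infty$ if and only if $G$ is connected.*

*(ii) If $G$ is 2-vertex-connected, then $\mathrm{MMSE}<\infty$.*

*(iii) If $G$ is connected and $a>a^*$, then $\mathrm{MMSE}<\infty$.*

*(iv) If exactly the first row and the first column are observed, so that $G$ is connected, then $\mathrm{MMSE}=\infty$ for $a\le a^*$.* ■

Under these assumptions and for $a>a^*$, every spanning tree gives a finite MMSE with $D_1=p+q-1$ measurements. This is one fewer than a generic operator needs, and by Proposition 3 no operator needs fewer. Parts (i) and (iv) also exhibit an effect that the bounds BCRB-I and BCRB-II of [1] do not register, since those bounds coincide for $\mathbf X$.

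### 3.1. Known precisions

Suppose that $G$ is disconnected, and choose a row $i$ and a column $j$ in different components. Change the sign of every row of $\mathbf L$ and $\mathbf R$ indexed by the component of $i$. This preserves the prior and $(\mathbf y,\boldsymbol\gamma,\beta)$, but it changes the sign of $X_{ij}$. Hence $\mathrm{MMSE}^\circ\ge\mathcal E X_{ij}^2=\infty$.

Now let $G$ be connected, and put $S=\tau_1+\omega$ and $\nu=\tau_2+\omega$. All entries of $\mathbf X$ and $\mathbf y$ are at most $WS$ in modulus. For a matching in $G$, let $\Pi$ be the product of $|y_e|/S$ over its edges. Then

$$\mathcal E\big[WS^x\nu^z\Pi^{-\lambda}\big]<\infty\quad\text{if } 0\le\lambda<1,\ \ 0\le x<a,\ \ z\ge0,\ \ x+z<2a.\tag{13}$$

To see this, condition on the precisions. The $y_e$ in a matching are then independent. Given also $\mathbf R$, each is centered Gaussian with variance at least $\tau_1^2v^2+\omega^2\ge S^2\min(v^2,1)/2$, where $v$ is an entry of $\mathbf v_1$. Thus $1/\Pi$ has uniformly bounded conditional moments of each order below one. Hölder's inequality absorbs $W$, and (3) with $k=1$ gives (13).

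An observed entry is estimated by $y_e$, with finite mean square error since $c>1$. For a missing entry $X_{ij}$, take a path from row $i$ to column $j$. It has $2N-1$ edges with $N\ge2$. Numbering them along the path, form the usual rank-one estimate [17]

$$Z=\prod_{e\text{ odd}}y_e\Big/\prod_{e\text{ even}}y_e,\qquad \varepsilon=|Z-X_{ij}|.$$

The formula is exact for $\tau_1\mathbf u_1\mathbf v_1^\top$. The $y_e$ and $X_{ij}$ differ from the entries of this matrix by at most $W\nu$. Therefore

$$\varepsilon\prod_{e\text{ even}}|y_e|\le W\nu S^{N-1},\qquad\text{that is,}\qquad \varepsilon\le W\nu/\Pi_{\rm even}.\tag{14}$$

We clip $Z$ to an interval $[-B,B]$. The resulting error is at most

$$\min(\varepsilon,2B)+|X_{ij}|\,1\{|X_{ij}|>B\}.\tag{15}$$

Below, $\lambda<1$ is taken sufficiently close to one. It is thus enough to check the strict inequalities on $x$ and $z$ in (13) in the limit $\lambda\to1$.

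With known precisions, take $B=S^{1+\eta}$ with $0<\eta<a-1$. The second term in (15) vanishes unless $S^\eta<W$, so it has all moments. The square of the first term is at most $\varepsilon^\lambda(2B)^{2-\lambda}$. By (14), this is covered by (13) with $(x,z)\to(1+\eta,1)$. Part (i) follows. The same estimate, with $(x,z)\to(1,1)$, shows that

$$\mathcal E\big[\min(\varepsilon,|X_{ij}|)^2\big]<\infty.\tag{16}$$

### 3.2. Unknown precisions

The clipping level must now be computed from $\mathbf y$. For a matching with $N'\ge2$ edges, take

$$B=\prod_e|y_e|^{\mu},\qquad N'-2<1/\mu<N'-2+a.\tag{17}$$

The square of the second term in (15) is at most

$$|X_{ij}|^{2+\lambda/\mu}B^{-\lambda/\mu}\le WS^{2+\lambda/\mu-N'\lambda}\,\Pi^{-\lambda},$$

which is integrable by (13). Only the first term remains.

*Proof of (ii).* Use (17) with $N'=2$ and $\mu=1$, so that $B\le WS^2$. By Menger's theorem there are two internally disjoint paths from $i$ to $j$. Let their estimates have errors $\varepsilon_1,\varepsilon_2$, and let $Z$ be the estimate of smaller modulus. Its error satisfies both $\varepsilon\le\max(\varepsilon_1,\varepsilon_2)$ and $\varepsilon\le\min(\varepsilon_1,\varepsilon_2)+2|X_{ij}|$. Hence

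$$\min(\varepsilon,2B)\le\min(\varepsilon_1,\varepsilon_2,2B)+2\min(\varepsilon_1,|X_{ij}|)+2\min(\varepsilon_2,|X_{ij}|).$$

The last two terms are handled by (16). The square of the first is at most $(\varepsilon_1\varepsilon_2)^\lambda(2B)^{2-2\lambda}$. The even edges of the two paths together form a matching, so (13) and (14) apply with $(x,z)\to(0,2)$. □

*Proof of (iii).* Use a single path. In (17), take its $N$ odd edges and choose $\mu$ slightly above $1/(N-2+a)$. The event $\varepsilon\le|X_{ij}|$ is handled by (16).

On its complement $|Z|\le2\varepsilon$, so (14) gives $B\le W(\nu S^{N-1})^\mu$. Apply (13) to $\varepsilon^\lambda(2B)^{2-\lambda}$ on this event. As $\lambda\to1$ and $\mu\to1/(N-2+a)$, the exponents satisfy

$$x\to\frac{N-1}{N-2+a}<1,\qquad x+z\to1+\frac N{N-2+a}\le1+\frac2a .$$

The last quantity is smaller than $2a$ exactly when $a>a^*$. □

### 3.3. One row and one column

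For (iv), we show that the same data have two explanations. The first is one very large component that is small on the observed row and column. The second is a pair of moderately large components that nearly cancel in the corner entry.

*Proof of (iv).* For large $t$, let $\epsilon=t^{-a/(1+2a)}$ and $T=\epsilon t$. Then

$$\epsilon T\to\infty,\qquad t^{-a}\epsilon^2=T^{-2a}\epsilon=t^{-\alpha_0},\qquad \alpha_0=a+\frac{2a}{1+2a}.$$

Normalize the $m=p+q-1$ observations by dividing $y_{11}$ by $\epsilon T$ and the others by $T$.

*The event $E$.* Write $\mathbf X^{(1)}/t=w\,\mathbf u\mathbf v^\top$ with $u_2=v_2=1$. The remaining parameters are coordinates on $\mathcal M_1$. Require that $\gamma_1^{-1}\in[t,2t]$ and

$$(w,\ u_1/\epsilon,\ u_3,\dots,u_p,\ v_1/\epsilon,\ v_3,\dots,v_q)\in[\tfrac12,2]^m .$$

By (4) and (5), the law of this vector on the event dominates a constant times $t^{-a}\epsilon^2$ times Lebesgue measure on the box.

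The normalized observed entries of $\mathbf X^{(1)}$ are fixed monomials in this vector. The entries $(1,1)$, $(1,2)$ and $(2,1)$ determine $w$, $u_1/\epsilon$ and $v_1/\epsilon$. Each other entry then determines one further coordinate. The monomial map is therefore a diffeomorphism of the positive orthant, and it fixes $(1,\dots,1)$. Hence the normalized entries have density $\gtrsim t^{-a}\epsilon^2$ on a fixed neighborhood of $(1,\dots,1)$.

*The event $E'$.* Let $\mathbf H$ have ones in the first row and column, except for $H_{11}=0$, and zeros elsewhere. It has rank two. The tangent space of $\mathcal M_2$ at $\mathbf H$ contains every matrix supported on the first row and column. Sampling is thus a submersion at $\mathbf H$.

Require that $\gamma_1^{-1},\gamma_2^{-1}\in[T,2T]$ and that $\mathbf X^{(2)}/T$ lies in a fixed compact neighborhood of $\mathbf H$ in $\mathcal M_2$. By (4) and (5), on this event the observed entries of $\mathbf X^{(2)}/T$ have density $\gtrsim T^{-2a}$ near $(0,1,\dots,1)$. After the first coordinate is divided by $\epsilon$, the density is $\gtrsim T^{-2a}\epsilon$ on a fixed neighborhood of $(1,\dots,1)$.

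*Comparison.* In both events, require in addition that the sum of the remaining components and the noise each have norm at most one. This condition is independent of the previous ones and has a fixed positive probability. It shifts the normalized data by at most $2/(\epsilon T)\to0$.

The two data measures therefore dominate a common measure of mass $\gtrsim t^{-\alpha_0}$. On $E$ we have $X_{22}\ge t/2-1$, whereas on $E'$ we have $|X_{22}|\lesssim T=o(t)$. Since $\alpha_0\le2$ is equivalent to $a\le a^*$, Proposition 1 completes the proof. □

## 4. NUMERICAL EVALUATION

Table 1 evaluates (7) for the dimensions used in the completion experiment of [1]. Its last row is the sufficient count obtained from generic injectivity on $\mathcal V_{k_a}$ [3, 6] combined with instance optimality [5].

**Table 1.** Generic measurements for a finite MMSE, with $p=q=10$, $r=5$ and $c>1$.

| Shape $a$ | $(1,2]$ | $(\frac23,1]$ | $(\frac12,\frac23]$ | $(\frac25,\frac12]$ | $(\frac15,\frac25]$ | $(0,\frac15]$ |
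|---|---|---|---|---|---|---|
| Rank $k_a$ | 1 | 2 | 3 | 4 | 5 | 5 |
| Exact number $m^*$ | 20 | 37 | 52 | 65 | 76 | 77 |
| Count from injectivity | 36 | 64 | 84 | 96 | 100 | 100 |

Decreasing $a$ lowers the typical numerical rank in the simulations of [1], but it raises $m^*$. The reason is that finiteness of the MMSE is decided by rare realizations in which several components are large at once.

## 5. CONCLUSION

We determined when the factorized model has a finite MMSE in the range $a\le2$, for almost every sensing operator and noise of finite variance. For such operators the threshold does not depend on whether the precisions are known. The estimator (8) uses no hyper-parameters, although we do not claim that it can be computed efficiently.

For matrix completion with $1<a\le2$, $r\ge2$ and $c\ge a$, knowledge of the precisions does matter. Without it, connectivity guarantees a finite MMSE exactly when $a>(1+\sqrt{17})/4$. A complete classification of sampling graphs at and below this value remains open.
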